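\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\title{The $M/M_D/c$ queue with dependent servers of comparable speeds:\\
Assignment with an order-optimal delay exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $M/M_D/c$ queue, services are completed by Marshall--Olkin shocks,
and the assignment policy affects stationary waiting only through the delay
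probability $P$. For every number of servers, every family of shock rates,
and every stable arrival rate, we construct a fixed priority order whose
delay exponent $\log(1/P)$ is at least a constant fraction of that of any
nonanticipating work-conserving policy. The competing policy may use the
entire history and may move customers in service. The fraction depends only
on the ratio of the largest to the smallest marginal service rate. The order
is found by sorting effective service rates, without solving the
$(2^c-1)$-state boundary system. Fastest-idle assignment has no such
guarantee: its delay probability can be at least of order $1/c$ when the
optimum is stretched-exponentially small, even as the load tends to one.
For each fixed $d$, the $d$-variate residual-service laws do not suffice to
select a priority order with such a guarantee, and finding an exactly
optimal order is NP-hard.
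\end{abstract}

\section{Introduction}

When exponential servers are independent, a customer who must be placed on
an idle server should be placed on the fastest one. Derman, Lieberman and
Ross~\cite{DLR} proved this for loss systems, and Armony~\cite{Armony}
established its asymptotic optimality in many-server queues. Marginal speeds
do not describe dependent servers, because a group that tends to finish
together also tends to stay blocked together. Which idle server should then
receive the next customer, and how small can the delay be made?

We study this question in the $M/M_D/c$ queue of Bu, Thapa and
Zhao~\cite{BTZ}, which extends the two-server model of Thapa and
Zhao~\cite{TZ}. Independent Poisson shocks act on subsets of servers, so
residual services have a Marshall--Olkin law~\cite{MO}. It is shown
in~\cite{BTZ} that waiting conditional on delay is exponential, with a rate
that does not depend on assignment. The delay probability does depend on
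assignment, and is obtained there from a boundary system with $2^c-1$
states. That paper compares uniform and fastest-idle assignment numerically
for three servers and leaves optimality open.

Our main result determines the optimal delay exponent up to constants and
gives a fixed priority order that attains it in this sense. The constants
depend only on the ratio $\kappa$ of the extreme marginal service rates.
They are uniform in the number of servers, the load, and all $2^c-1$ shock
rates. Bounds that are uniform in the number of servers are known for
independent servers with general service times~\cite{GL,Hong}. We know of
no earlier guarantee for assignment under arbitrary Marshall--Olkin
dependence.

Several of our tools are classical. The renewal structure of overflows under
ordered entry goes back to Palm; see Tak\'acs~\cite{Takacs} and, for unequal
independent servers, Cooper~\cite{Cooper}. Stationary identities for
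exponential test functions underlie the transform method~\cite{HM}. Our
effective rates are service-side analogues of effective
bandwidths~\cite{Kelly}. We obtain the following results.

\begin{enumerate}
\item \emph{An order-optimal priority rule.}
An explicit priority order has delay probability
$P^*\le P^{1/(K\kappa^3)}$, where $K$ is an absolute constant and $P$ is the
delay probability of any nonanticipating work-conserving policy. For bounded
$\kappa$, adaptivity and migration of customers therefore improve the
exponent by at most a constant factor.

\item \emph{An explicit description of the optimal exponent.}
Up to additive and $\kappa$-dependent multiplicative constants, the optimal
exponent is a one-dimensional integral of fractional knapsack values.
For bounded $\kappa$, a second integral gives a necessary and sufficient
condition for vanishing delay, which is the same for all policies.

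\item \emph{The scope of fastest-idle assignment.}
Fastest-idle assignment is exactly optimal among nonpreemptive policies when
the shock rates are suitably ordered. This covers the three-server examples
of~\cite{BTZ}. In general its exponent can be logarithmic in $c$ while the
optimal exponent is a power of $c$.

\item \emph{Limits on information and computation.}
For each fixed $d$, there are pairs of systems with the same $d$-variate
residual laws for which every priority order loses an unbounded factor in
the exponent in one of the two. Finding an optimal priority order is NP-hard
even when all marginal rates are equal.
\end{enumerate}

Section~\ref{sec:model} states the main theorem. Section~\ref{sec:all}
bounds the delay under arbitrary policies, and Section~\ref{sec:priority}
analyzes priority orders. Section~\ref{sec:construction} constructs the
order and completes the proof. Section~\ref{sec:comparisons} contains the
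comparisons and the hardness result.

\section{Model description and main result}\label{sec:model}

\subsection{Shocks, policies, and delay}

Let $\I=\{1,\ldots,c\}$. Customers arrive in a Poisson process of rate
$\lambda$ and enter service in order of arrival. For each nonempty
$A\subseteq\I$, an independent Poisson process of rate $\mu_A\ge0$ generates
shocks. A type-$A$ shock completes the services in progress at the servers
in $A$, after which waiting customers refill the available servers. Put
\[
 \nu_i=\sum_{A\ni i}\mu_A,\quad
 \Theta=\sum_i\nu_i,\quad
 \nu_-=\min_i\nu_i,\quad \nu_+=\max_i\nu_i,\quad
 \kappa=\nu_+/\nu_-.
\]
Throughout, $\nu_->0$ and $0<\lambda<\Theta$.

Let $X$ be the customer count, $B$ the busy set, and $E=\I\setminus B$ the
idle set. A \emph{policy} selects $B$ subject to the work-conservation
constraint $|B|=\min(X,c)$. It may randomize, use the past, and move
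customers between servers, but it may not anticipate arrivals or shocks.
It is \emph{nonpreemptive} if it never moves a customer in service. Every
policy is considered in a stationary regime. Its delay probability and
\emph{delay exponent} are
\[
 P=\Prob(X\ge c),\qquad \Lambda=\log(1/P).
\]
A \emph{priority order} is the nonpreemptive policy in which each customer
entering service takes the first idle server on a fixed list.

For $s\ge0$ and $B\subseteq\I$, define
\begin{equation}\label{eq:capacity}
 \phi_s(n)=\sum_{k=1}^ne^{-sk},\qquad
 C_B(s)=\sum_A\mu_A\phi_s(|A\cap B|).
\end{equation}
We write $z=z(s)=e^s-1$, so that $z\phi_s(n)=1-e^{-sn}$. Let $\theta(B)$ be
the positive root of $C_B(s)=\lambda$ if $C_B(0)>\lambda$, and zero
otherwise. It is nondecreasing in $B$. Put
\[
 \theta=\theta(\I),\qquad r=e^{-\theta},\qquad \zeta=e^\theta-1.
\]
For fixed idle-set assignment rules, which include priority orders,
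Theorems~3.4 and~6.1 of~\cite{BTZ} give a unique stationary law, with
\begin{equation}\label{eq:tail}
 \Prob(X=c+j)=P(1-r)r^j\quad(j\ge0),\qquad
 \Prob(W_q>t)=Pe^{-\lambda\zeta t}\quad(t\ge0).
\end{equation}
Here $W_q$ is the waiting time. These formulas hold for every policy.
Indeed, each period with $X\ge c$ starts at $X=c$, and during it $X$ follows
the same negative-drift random walk under all policies. The law of $X$
conditional on $X\ge c$, and the conditional wait, are therefore independent
of the policy. Thus minimizing $P$ minimizes the whole waiting-time tail.

\subsection{Effective service rates}

Divide the contribution of each shock to $C_\I(s)$ equally among its servers.
This gives the \emph{effective rates} and the \emph{slack}
\begin{equation}\label{eq:effective}
 g_i(s)=\sum_{A\ni i}\mu_A\frac{\phi_s(|A|)}{|A|},\qquad
 \sigma(s)=\sum_i g_i(s)-\lambda=C_\I(s)-\lambda.
\end{equation}
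We have $g_i(0)=\nu_i$, and $g_i$ is decreasing. At scale $s$, shocks of size
much larger than $1/s$ are heavily discounted. For $0\le s\le\theta$, let
\begin{equation}\label{eq:knapsack}
 m(s)=\max\Bigl\{\sum_iu_i:\ 0\le u_i\le1,\
                     \sum_iu_ig_i(s)\le\sigma(s)\Bigr\}.
\end{equation}
This is the fractional number of servers that can be held in reserve while
the effective rates of the others still cover $\lambda$. The maximum is
attained by taking servers in increasing order of $g_i(s)$. The constraint
can be written $\sum_i(1-u_i)g_i(s)\ge\lambda$, so $m$ is nonincreasing.
Define
\begin{equation}\label{eq:J}
 J=\int_0^\theta m(s)\,ds,\qquad
 J_0=\frac1{\nu_+}\int_0^\theta e^s\sigma(s)\,ds.
\end{equation}

\begin{theorem}[Order-optimal assignment]\label{thm:main}
For any $c$, any shock rates with $\nu_->0$, and any $0<\lambda<\Theta$, let
$P^*$ be the delay probability of the priority order constructed in
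Section~\ref{sec:construction}. Let $P$ be the delay probability of any
policy. Then
\begin{equation}\label{eq:main-J}
 P\ge\frac1{32}e^{-16J},\qquad
 P^*\le2\exp\Bigl(-\frac{J}{640\kappa^2}\Bigr).
\end{equation}
Moreover, there is an absolute constant $K$ such that
\begin{equation}\label{eq:main}
 \log\frac1P\le K\kappa^3\log\frac1{P^*}.
\end{equation}
\end{theorem}

The constants are large and have not been optimized; the proof gives
$K=10^6$. There is no additive error in \eqref{eq:main}, so it also applies
when the delay probabilities are close to one. Remark~\ref{rem:kappa} shows
that some dependence on $\kappa$ is necessary.

\begin{example}[Independent homogeneous servers]
For the $M/M/c$ queue with unit service rates and load $\rho$, we have
$g_i(s)=e^{-s}$ and $m(s)=c-\lambda e^s$. Hence
$J=J_0=c(\rho-1-\log\rho)$, the familiar large-deviation exponent of the
Erlang-C formula.
\end{example}

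\subsection{Elementary estimates}

Write $\tilde\sigma(z)=\sigma(\log(1+z))$ and
\[
 \psi(z)=z\tilde\sigma(z)
        =\sum_A\mu_A\bigl(1-(1+z)^{-|A|}\bigr)-\lambda z.
\]
The function $\tilde\sigma$ is convex and strictly decreasing, and $\psi$ is
concave. Both vanish at $\zeta$, and
$\nu_+J_0=\int_0^\zeta\tilde\sigma(z)\,dz$.

The function $V(s)=\sum_A\mu_A(1-e^{-s|A|})^2$ increases strictly from zero
and is at least $\nu_-(1-e^{-s})^2$. Define $s_0\in(0,\log2]$ and $z_0$ by
\[
 V(s_0)=\nu_-/4,\qquad z_0=e^{s_0}-1.
\]

\begin{lemma}[Capacity estimates]\label{lem:basic}
Let $B\subseteq\I$ and $E=\I\setminus B$.
\begin{enumerate}
\item[(a)] For every $s\ge0$,
\[
 \sum_{i\in B}g_i(s)\le C_B(s)
 \le C_\I(s/2)-\frac12\sum_{i\in E}g_i(s/2).
\]
\item[(b)] We have $0\le C_\I(s)-C_B(s)\le e^{-s}\nu_+|E|$. If $s\le s_0$,
then also $C_\I(s)-C_B(s)\ge\nu_-|E|/2$, and $g_i(s)\ge\nu_-/2$ for all $i$.
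\item[(c)] If $s_0<\theta/2$, then $\zeta/z_0\le e^{1+8\kappa J_0}$ and
$|\sigma(2\theta)|\ge\nu_-/(16\zeta)$.
\item[(d)] If $J_0<1/(128\kappa)$, then $\psi(z_1)=-\nu_-/16$ for some
$z_1\in(\zeta,z_0]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $A$, and put $N=|A|$ and $n=|A\cap B|$. Since $\phi_s(n)/n$ is
nonincreasing in $n$, we have $\phi_s(n)\ge(n/N)\phi_s(N)$. Pairing
consecutive terms, and separating the cases $2n\ge N$ and $2n<N$, gives
\[
 \phi_s(n)\le\tfrac12\phi_{s/2}(2n)
 \le\max\Bigl(\frac nN,\frac12\Bigr)\phi_{s/2}(N)
 \le\Bigl(1-\frac{N-n}{2N}\Bigr)\phi_{s/2}(N).
\]
Multiply by $\mu_A$ and sum.

(b) The difference $\phi_s(|A|)-\phi_s(|A\cap B|)$ consists of $|A\cap E|$
terms, each between $e^{-s|A|}$ and $e^{-s}$. Also
$\phi_s(|A|)/|A|\ge e^{-s|A|}$. It remains to note that, for $s\le s_0$,
the Cauchy--Schwarz inequality gives
\[
 \sum_{A\ni i}\mu_Ae^{-s|A|}\ge\nu_i-\sqrt{\nu_iV(s)}\ge\nu_i/2.
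\]

For the last two parts we use
\begin{equation}\label{eq:V}
 z(s)[\sigma(s)-\sigma(2s)]\ge V(s)/2,\qquad V(s/2)\ge V(s)/4.
\end{equation}
With $y=e^{-sn}$, the first inequality follows from
\[
 z[\phi_s(n)-\phi_{2s}(n)]
 =(1-y)\Bigl(1-\frac{1+y}{2+z}\Bigr)\ge\frac{(1-y)^2}{2},
\]
and the second from $1-y\le2(1-\sqrt y)$.

(c) Here $\sigma(2s_0)>0$, so \eqref{eq:V} gives $\psi(z_0)\ge\nu_-/8$.
By concavity, $\psi(z)\ge(\nu_-/8)(1-z/\zeta)$ on $[z_0,\zeta]$. Therefore
\[
 \nu_+J_0\ge\int_{z_0}^\zeta\frac{\psi(z)}z\,dz
 \ge\frac{\nu_-}8\bigl(\log(\zeta/z_0)-1\bigr).
\]
Put $z_2=e^{2\theta}-1=\zeta(2+\zeta)$. Concavity also gives
\[
 \frac{\nu_-}{8\zeta}\le\frac{\psi(z_0)}{\zeta-z_0}
 \le\frac{-\psi(z_2)}{z_2-\zeta}
 =\frac{2+\zeta}{1+\zeta}|\sigma(2\theta)|\le2|\sigma(2\theta)|.
\]

(d) If $s_0<2\theta$, then \eqref{eq:V} would give
\[
 \nu_+J_0\ge z(\theta/2)\sigma(\theta/2)\ge V(\theta/2)/2
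 \ge V(2\theta)/32\ge\nu_-/128,
\]
contrary to the hypothesis. Hence $\sigma(s_0/2)\le0$. Since
$z_0\ge2z(s_0/2)$, we obtain from \eqref{eq:V} that
$-\psi(z_0)\ge V(s_0/2)\ge\nu_-/16$. Continuity gives $z_1$.
\end{proof}

\section{Stationary bounds for arbitrary policies}\label{sec:all}

Fix a policy and put $Y=X-c$. The drift of $e^{sY}$ is
$ze^{sY}(\lambda-C_B(s))$; moving customers does not change $Y$. For
$0<s<\theta$, this function is integrable by \eqref{eq:tail}. Stationarity
gives
\begin{equation}\label{eq:balance}
 \E\bigl[e^{sY}(C_B(s)-\lambda)\bigr]=0.
\end{equation}
With $s=\log(1+z)$, define
\[
 N(z)=\E\bigl[e^{-s|E|};\,E\ne\emptyset\bigr],\quad
 \ell(z)=\E\bigl[e^{-s|E|}(C_\I(s)-C_B(s))\bigr],\quad
 q(z)=\frac{\zeta\tilde\sigma(z)}{\zeta-z}.
\]
The singularity of $q$ at $\zeta$ is removable. Convexity of $\tilde\sigma$
shows that $q$ is positive and nonincreasing. Also $q\ge\tilde\sigma$.

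\begin{lemma}[Transform identity]\label{lem:identity}
For every policy and all $z\ge0$,
\begin{equation}\label{eq:identity}
 \ell(z)=\tilde\sigma(z)N(z)+Pq(z),\qquad 0\le\ell(z)\le-\nu_+N'(z).
\end{equation}
If $z\le z_0$, then also $\ell(z)\ge-\nu_-N'(z)/2$.
\end{lemma}

\begin{proof}
For $z<\zeta$, formula \eqref{eq:tail} gives
$\E[e^{sY};Y\ge0]=P\zeta/(\zeta-z)$. When $Y<0$ we have $Y=-|E|$, and when
$Y\ge0$ we have $C_B=C_\I$. Thus \eqref{eq:balance} is the stated identity
for $0<z<\zeta$. Both sides are rational functions of $z$, so it holds for
all $z\ge0$. The inequalities follow from Lemma~\ref{lem:basic}(b) and
$-N'(z)=\E[|E|e^{-s(|E|+1)}]$.
\end{proof}

\begin{proposition}[Bounds for every policy]\label{prop:all}
Every policy satisfies
\[
 J_0\le\Lambda\le16J+\log32.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:identity}, $-\nu_+(N+P)'\ge\tilde\sigma\,(N+P)$. Since
$N(0)+P=1$, integration over $[0,\zeta]$ gives $P\le e^{-J_0}$.

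For the other bound, let $M(s)=\E e^{sY}$ for $s<\theta$, and let $\Prob_s$
have density $e^{sY}/M(s)$. Equation \eqref{eq:balance} says that
$\E_sC_B(s)=\lambda$. By Lemma~\ref{lem:basic}(a), the vector
$u_i=\frac12\Prob_s(i\in E)$ is feasible in \eqref{eq:knapsack} at $s/2$.
Consequently,
\[
 (\log M)'(s)=\E_sY\ge-\E_s|E|\ge-2m(s/2),
\]
and $M(\theta/2)\ge e^{-4J}$. Moreover,
\[
 M(\theta/2)=N(e^{\theta/2}-1)+P(1+\sqrt r)\le2\E e^{-\theta|E|/2}.
\]
At $z=e^{2\theta}-1$, the slack is negative. The inequality $\ell(z)\ge0$
then gives $N(z)\le P\zeta/(z-\zeta)=rP$, so $\E e^{-2\theta|E|}\le2P$.
By Jensen's inequality,
\[
 e^{-16J}\le M(\theta/2)^4\le16\,\E e^{-2\theta|E|}\le32P.
\]
\end{proof}

The next result removes the additive constant when the exponent is small.

\begin{proposition}[Comparison near saturation]\label{prop:small}
If one policy has exponent $\Lambda<1/(128\kappa)$, then the exponent
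$\widehat\Lambda$ of any other policy satisfies
$\widehat\Lambda\le60\kappa\Lambda$.
\end{proposition}

\begin{proof}
Since $J_0\le\Lambda$, Lemma~\ref{lem:basic}(d) supplies $z_1$. Put
$Q=\int_0^{z_1}q(z)\,dz$, which does not depend on the policy. We claim that
every policy satisfies
\begin{equation}\label{eq:Q}
 \frac{PQ}{2\nu_+}\le1-P\le\frac{18Q}{\nu_-}.
\end{equation}
On $[0,z_1]$, we have $N\le1-P$ and
$-\tilde\sigma\le|\tilde\sigma(z_1)|$. Integrating
$Pq\le-\nu_+N'-\tilde\sigma N$ gives $PQ\le(\nu_++\nu_-/16)(1-P)$, which
implies the first inequality.

On the same interval, $-\nu_-N'/2\le\ell\le q(N+P)\le q$. Hence
$N(0)-N(z_1)\le2Q/\nu_-$. Since $\ell(z_1)\ge0$ and $q$ is nonincreasing,
\[
 N(z_1)\le\frac{q(z_1)}{|\tilde\sigma(z_1)|}
 \le\frac{Q}{|\psi(z_1)|}=\frac{16Q}{\nu_-}.
\]
This proves \eqref{eq:Q}.

Applying \eqref{eq:Q} to the two policies gives
$1-\widehat P\le36\kappa(e^\Lambda-1)\le37\kappa\Lambda<0.3$. Therefore
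$\widehat\Lambda\le(1-\widehat P)/\widehat P\le60\kappa\Lambda$.
\end{proof}

\begin{corollary}[Vanishing delay]\label{cor:vanishing}
Every policy satisfies
\[
 J_0\le\Lambda\le96\kappa J_0e^{8\kappa J_0}+4.
\]
For any sequence of systems with bounded $\kappa$, and any choice of
policies, $P\to0$ if and only if $J_0\to\infty$.
\end{corollary}

\begin{proof}
We have $m(s)\le\sigma(s)/\min_ig_i(s)$. If $s_0\ge\theta/2$, then
Lemma~\ref{lem:basic}(b) gives $J\le2\int_0^{\theta/2}m\le4\kappa J_0$.
Suppose $s_0<\theta/2$. Since $z(s)g_i(s)$ is increasing, we have
$g_i(s)\ge z_0\nu_-/(2\zeta)$ for all $s\le\theta$. By
Lemma~\ref{lem:basic}(c),
$J\le2\kappa J_0\zeta/z_0\le6\kappa J_0e^{8\kappa J_0}$.
Apply Proposition~\ref{prop:all}.
\end{proof}

For bounded $\kappa$, the policy thus affects only the speed at which delay
vanishes. The corollary permits an exponential gap between the exponents of
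two policies. Example~\ref{exa:fastest} shows that such a gap occurs.

\section{Priority orders and their overflow processes}\label{sec:priority}

Fix a priority order and label the servers $1,\ldots,c$ accordingly. Write
$[k]=\{1,\ldots,k\}$ and $\theta_k=\theta([k])$. The \emph{score} of the
order is
\begin{equation}\label{eq:score}
 T=\sum_{k=1}^c\theta_k.
\end{equation}
Each term is the queue-length decay rate that the first $k$ servers would
have on their own. We show that a large score forces a small delay
probability.

\subsection{The loss system}

Consider the loss system with the same arrivals, shocks, and order. The
occupancy of $[k]$ evolves autonomously. Call an arrival a
\emph{$k$-overflow} if it finds all of $[k]$ busy. These arrivals form a
renewal process. Denote its rate by $\omega_k$, with $\omega_0=\lambda$.

Starting with $[k]$ busy, let $\gamma_k$ be the probability that a
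$(k-1)$-overflow precedes the first shock containing $k$. Immediately after
any $(k-1)$-overflow, all of $[k]$ is busy. The next one is therefore a
$k$-overflow with probability $\gamma_k$, independently of the past. Hence
\begin{equation}\label{eq:product}
 \omega_k=\gamma_k\omega_{k-1}.
\end{equation}

\begin{lemma}[Overflow bounds]\label{lem:overflow}
Put $b_k=\kappa e^{-\theta_k}$. Then
\begin{equation}\label{eq:overflow}
 (e^{\theta_k}-1)\omega_k\le\nu_+,\qquad
 \gamma_k\le\frac{1+b_k}{e^{\theta_k}+b_k}\le e^{-\theta_k/(1+\kappa)}.
\end{equation}
If $s>0$ satisfies $z(s)[\lambda-C_{[k-1]}(s)]\ge\nu_k$, then
$\gamma_k\ge e^{-s}$.
\end{lemma}

\begin{proof}
The bounds \eqref{eq:overflow} are trivial if $\theta_k=0$. Otherwise take
$s=\theta_k$. Let $E$ now be the idle subset of $[k]$, and put $f=e^{-s|E|}$.
If every arrival, including one at $E=\emptyset$, is counted as multiplying
$f$ by $e^s$, then the drift of $f$ is
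\begin{equation}\label{eq:drift}
 zf\bigl[C_{[k]}(s)-C_{[k]\setminus E}(s)\bigr]
 \le\nu_+|E|(1-e^{-s})e^{-s|E|}\le\nu_+e^{-s}.
\end{equation}
The first inequality is the estimate of Lemma~\ref{lem:basic}(b) applied to
$[k]$. The second uses $n(1-y)y^{n-1}\le1$ for $0\le y\le1$.

The actual drift is smaller by $\lambda z$ at $E=\emptyset$, and its
stationary mean is zero. As $\omega_k=\lambda\Prob(E=\emptyset)$, this gives
$z\omega_k\le\nu_+$.

Next start from $E=\emptyset$ and stop at the first $(k-1)$-overflow or shock
containing $k$. Give the process $f+b_k$ the terminal value $e^s+b_k$ in the
first case and zero in the second. Its drift is at most
$\nu_+e^{-s}-\nu_kb_k\le0$. Optional stopping gives
$\gamma_k(e^s+b_k)\le1+b_k$. In particular,
\[
 \gamma_k^{-1}\ge1+\frac{z}{1+\kappa}\ge(1+z)^{1/(1+\kappa)}.
\]

For the last assertion, use the given $s$ and the same stopped process with
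$b_k$ replaced by zero. Its drift is at least
$f[\lambda z-zC_{[k-1]}(s)-\nu_k]\ge0$. Thus $\gamma_ke^s\ge1$.
\end{proof}

\subsection{From losses to delays}

Let $\tau(E)$ be the mean time until all servers are busy, starting from idle
set $E$, with $\tau(\emptyset)=0$. It is the same in the loss and delay
systems. Let $A^{(j)}$ be $A$ with its first $j$ elements removed, or the
empty set if $j\ge|A|$.

In the delay system, a type-$A$ shock at $X=c+j$, with $j<|A|$, starts a
period with idle servers from the idle set $A^{(j)}$. By \eqref{eq:tail},
such events occur at rate $P(1-r)r^j\mu_A$. Multiplying these rates by the
mean durations and summing gives $1-P$. Thus
\begin{equation}\label{eq:cycle}
 \frac1P=1+\sum_A\mu_A\sum_{j\ge0}(1-r)r^j\tau(A^{(j)}).
\end{equation}

\begin{lemma}[Delay and overflow]\label{lem:transfer}
For every priority order,
\[
 \frac{\omega_c}{\lambda}\le P\le
 \min\Bigl\{\frac{\omega_c}{\lambda(1-r)},\
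            \frac{2\omega_c}{|\sigma(2\theta)|}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Write $\omega=\omega_c$. In the loss system, the mean time to the first loss
from $E$ is $\tau(E)+1/\omega$. Conditioning on the first event from
$E=\emptyset$ gives
\begin{equation}\label{eq:first-step}
 \lambda/\omega=1+\sum_A\mu_A\tau(A).
\end{equation}
We also have
\begin{equation}\label{eq:increment}
 0\le\tau(E\cup\{i\})-\tau(E)\le1/\omega.
\end{equation}
To see this, drive two loss systems, started from $E\cup\{i\}$ and $E$, by
the same events. The first idle set always contains the second and has at
most one more element. At the first loss of the second system, the first
system either has its own first loss or becomes fully busy. This proves
\eqref{eq:increment}.

Using $\tau(A^{(j)})\le\tau(A)$ in \eqref{eq:cycle} gives
$1/P\le\lambda/\omega$. Retaining only $j=0$ gives
$1/P\ge(1-r)\lambda/\omega$.

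For the remaining bound, put $H=\omega\tau(A)$. By \eqref{eq:increment},
$0\le H\le|A|$ and $\omega\tau(A^{(j)})\ge(H-j)^+$. Let
$h_k=\min\{1,(H-k+1)^+\}$, so that $(H-j)^+=\sum_{k>j}h_k$. For
$h,y\in[0,1]$, we have $2h(1-y)\ge h-y^2$, as one checks at $h=0$ and $h=1$.
Therefore
\[
 \omega\sum_{j\ge0}(1-r)r^j\tau(A^{(j)})
 \ge\sum_{k=1}^{|A|}h_k(1-r^k)
 \ge\frac{H-\phi_{2\theta}(|A|)}2.
\]
Substitution in \eqref{eq:cycle}, with \eqref{eq:first-step}, yields
\[
 \frac1P\ge\frac12+\frac{\lambda-C_\I(2\theta)}{2\omega}.
\]
\end{proof}

\begin{proposition}[The score controls delay]\label{prop:score}
Every priority order satisfies
\[
 T\le20\kappa^2\Lambda+10\kappa^2.
\]
\end{proposition}

\begin{proof}
For $0<s\le\theta$, let $n(s)=|\{k:\theta_k\ge s\}|$. This function is
nonincreasing, and $T=\int_0^\theta n(s)\,ds$.

Suppose $s\le\min(s_0,\theta)$, and let $k$ be the first index with
$\theta_k\ge s$. Then $n(s)=c-k+1$ and $C_{[k]}(s)\ge\lambda$.
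Lemma~\ref{lem:basic}(b) gives $\sigma(s)\ge\nu_-(c-k)/2$. Since
$s_0\le\log2$ and $J_0\le\Lambda$,
\begin{equation}\label{eq:low-scales}
 \int_0^{\min(s_0,\theta)}n(s)\,ds\le\log2+2\kappa\Lambda.
\end{equation}
If $s_0\ge\theta/2$, then $T$ is at most twice this bound, and the result
follows.

Suppose now that $s_0<\theta/2$, and let $k$ be the first index with
$\theta_k\ge s_0$. We have
\[
 e^{\theta_k}-1\ge z_0e^{\theta_k-s_0},\qquad
 \int_{s_0}^\theta n(s)\,ds\le\theta_k-s_0+\sum_{l>k}\theta_l.
\]
Equations \eqref{eq:product} and \eqref{eq:overflow} therefore give
\[
 \omega_c\le\frac{\nu_+}{z_0}
 \exp\Bigl(-\frac1{1+\kappa}\int_{s_0}^\theta n(s)\,ds\Bigr).
\]
Lemmas~\ref{lem:transfer} and~\ref{lem:basic}(c) give
$P\le32\zeta\omega_c/\nu_-$ and $\zeta/z_0\le e^{1+8\kappa\Lambda}$. Taking
logarithms, we obtain
\[
 \int_{s_0}^\theta n(s)\,ds
 \le(1+\kappa)\bigl[(1+8\kappa)\Lambda+1+\log(32\kappa)\bigr]
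 \le18\kappa^2\Lambda+9\kappa^2.
\]
Adding \eqref{eq:low-scales} completes the proof.
\end{proof}

\section{Construction of the priority order}\label{sec:construction}

It remains to find an order with score comparable to $J$. At each scale,
the servers with the smallest effective rates should come last. The ranking
can change with the scale, whereas the terminal segments of an order must be
nested. We resolve this conflict by keeping a quarter of the servers
selected at the various scales.

\paragraph{Scales and reserves.}
Define $0=t_0<t_1<\cdots$ by $\sigma(t_j)=2^{-j}\sigma(0)$, and stop at the
first index $L$ with $t_L\ge\theta/2$. For $1\le j\le L$, let $R_j$ consist
of the $\lfloor m(t_j)\rfloor$ servers with the smallest values of
$g_i(t_j)$. Put $U_j=\bigcup_{l=j}^LR_l$.

\paragraph{Four candidate orders.}
List the members of $U_L$, then those of $U_{L-1}\setminus U_L$, and so on,
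and finally the servers outside $U_1$. Divide the list into four classes
according to position modulo $4$. For each class, form a priority order that
begins with the other three classes, arranged arbitrarily, and ends with the
chosen class in reverse list order. Select the candidate with the largest
score \eqref{eq:score}.

\begin{lemma}[Score of the selected order]\label{lem:construction}
The selected order satisfies $T\ge J/32$.
\end{lemma}

\begin{proof}
By the definition of $R_l$, we have $\sum_{i\in R_l}g_i(t_l)\le\sigma(t_l)$.
If $i\in R_l$ and $l\ge j$, then
$g_i(t_j)\le g_i(t_l)+[g_i(t_j)-g_i(\theta)]$. The bracketed terms are
nonnegative, and their sum over all servers is $\sigma(t_j)$. Hence
\begin{equation}\label{eq:budget}
 \sum_{i\in U_j}g_i(t_j)\le\sum_{l=j}^L\sigma(t_l)+\sigma(t_j)
 \le3\sigma(t_j).
\end{equation}
For each $j$, at least two of the four classes $G$ therefore satisfy
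$\sum_{i\in U_j\cap G}g_i(t_j)\le\sigma(t_j)$.

In the candidate order for such a class, $U_j\cap G$ is a terminal segment.
By Lemma~\ref{lem:basic}(a), its complement $B$ has $C_B(t_j)\ge\lambda$.
In particular, $B$ is nonempty and $\theta(B)\ge t_j$. With $n_G(s)$ denoting
the number of indices for which $\theta_k\ge s$ in this order,
\[
 n_G(t_j)\ge|U_j\cap G|+1\ge\frac{|U_j|+1}4\ge\frac{m(t_j)}4.
\]
Halving a feasible vector at $t_{j-1}$ gives a feasible vector at $t_j$.
Thus $m(s)\le m(t_{j-1})\le2m(t_j)$ for $t_{j-1}<s\le t_j$. It follows that
$\sum_Gn_G(s)\ge m(s)/4$ on $(0,t_L]$. Since $t_L\ge\theta/2$ and $m$ is
nonincreasing, the four scores sum to at least $J/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\Lambda^*=\log(1/P^*)$. Lemma~\ref{lem:construction} and
Proposition~\ref{prop:score} give
\[
 J\le640\kappa^2(\Lambda^*+1/2).
\]
Together with Proposition~\ref{prop:all}, this proves \eqref{eq:main-J}.

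If $\Lambda^*<1/(128\kappa)$, then \eqref{eq:main} follows from
Proposition~\ref{prop:small}. Otherwise $1\le128\kappa\Lambda^*$, and every
policy satisfies
\[
 \Lambda\le16J+\log32
 \le10240\kappa^2(\Lambda^*+1/2)+4\le10^6\kappa^3\Lambda^*.
\]
\end{proof}

\begin{remark}[Computation]
We have $\sigma(0)\le c\Theta\theta$ and
$\sigma(\theta/2)\ge\lambda(e^{\theta/2}-1)\ge\lambda\theta/2$. Hence
$L\le2+\log_2(c\Theta/\lambda)$. The construction uses $L$ sorts and
$O(c+L)$ monotone scalar equations. Each equation involves only a sum over
the shocks with nonzero rates.
\end{remark}

\begin{remark}[Role of comparable speeds]\label{rem:kappa}
Take $\lambda=1/2$ and independent servers, one of rate $1$ and $c-1$ of
rate $\varepsilon$. A policy that moves customers to keep the fast server
busy has $P\le2^{-c}$. In the loss system, the fast server carries at most
$1/3$ of a customer per unit time. Lemma~\ref{lem:transfer} therefore gives
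$P\ge1/3-2c\varepsilon$ for every priority order. Taking
$\varepsilon=1/(12c)$ shows that \eqref{eq:main} cannot hold with a constant
independent of $\kappa$.
\end{remark}

\section{Assignment comparisons and higher-order dependence}
\label{sec:comparisons}

\subsection{Fastest-idle assignment}

We first give a sufficient condition for exact optimality. The proof adapts
the usual interchange argument for independent servers; see~\cite{DLR}.
Write $F+i$ for $F\cup\{i\}$.

\begin{proposition}[Ordered shock rates]\label{prop:ordered}
Suppose $\mu_{A+i}\ge\mu_{A+k}$ whenever $i<k$ and
$A\subseteq\I\setminus\{i,k\}$. Then the order $1,\ldots,c$ is a fastest-idle
rule and minimizes $P$ among all nonpreemptive policies.
\end{proposition}

\begin{proof}
The hypothesis gives $\nu_1\ge\cdots\ge\nu_c$. The largest attainable mean
time until all servers are busy is the increasing limit of the value
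iteration with $v_0=0$, $v_n(\emptyset)=0$, and, for $E\ne\emptyset$,
\[
 \Bigl(\lambda+\sum_A\mu_A\Bigr)v_{n+1}(E)
 =1+\lambda\max_{l\in E}v_n(E\setminus\{l\})+\sum_A\mu_Av_n(E\cup A).
\]
By induction, $v_n$ is nondecreasing in $E$. We show that also
$v_n(F+k)\ge v_n(F+i)$ for $i<k$ outside $F$.

The maximum preserves this inequality: match a choice $l\in F$ with itself,
and the choice $i$ with $k$. Shocks containing both or neither of $i,k$
preserve it as well. The remaining shocks occur in pairs $A+i$, $A+k$. With
$G=F\cup A$, such a pair contributes to the required difference
\[
 \mu_{A+i}[v_n(G+i+k)-v_n(G+i)]
 -\mu_{A+k}[v_n(G+i+k)-v_n(G+k)]\ge0.
\]

Thus filling the smallest indices is optimal, both at arrivals and in a
simultaneous refill. Under any nonpreemptive policy, each period counted in
\eqref{eq:cycle} has mean length at most its mean length under this order.
Hence the order maximizes $1/P$.
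\end{proof}

Both three-server families in Section~7 of~\cite{BTZ} satisfy the hypothesis
once the servers are sorted by speed. Their singleton rates are ordered and
their pair rates are equal. The next example shows what can happen without
the hypothesis.

\begin{example}[An exponential gap between exponents]\label{exa:fastest}
Fix $1/2<\beta\le1$. Take $n$ independent servers of rate $1$, and a block of
$b=\lfloor n^\beta\rfloor$ servers whose only shock is a common shock of rate
$2$. Let $\lambda=n$. Then $\kappa=2$ and $c\le2n$, and the load tends to one
if $\beta<1$. For some $a>0$ and all large $n$,
\begin{equation}\label{eq:gap}
 P_{\rm fastest}\ge\frac an,\qquad
 P_{\rm uniform}\ge\frac a{n^5},\qquad
 P^*\le\exp(-an^{\beta-1/2}).
\end{equation}

For the first bound, put $t=\frac12\log n$. With probability $e^{-4}/n$,
there is no block shock during an interval of length $2+t$. On this event,
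with probability tending to one, fastest-idle assignment fills the block in
the first two time units. The other customers then form an $M/M/n$ queue.
After the remaining time $t$, their number dominates that of an initially
empty $M/M/\infty$ queue, which is Poisson with mean $n-\sqrt n$. This number
is at least $n$ with probability bounded away from zero.

Under uniform assignment, each idle block server is selected at rate at
least $1/2$. In the absence of a block shock, the block fills within time
$2\log(2n)$ with probability at least $1/2$. The same argument gives the
second bound.

Finally, put the independent servers first. For $k\ge n+\sqrt n$ and
$s=n^{-1/2}$,
\[
 C_{[k]}(s)\ge n-\sqrt n+\frac{2(1-e^{-1})}{e^s-1}>n
\]
when $n$ is large. This order has score at least $b/\sqrt n-1$.
Proposition~\ref{prop:score} and Theorem~\ref{thm:main} give the last bound
in \eqref{eq:gap}. The block is best kept in reserve, although each of its
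servers is twice as fast as the others.
\end{example}

\subsection{Assignment with matched residual-service laws}

Bu, Thapa and Zhao~\cite{BTZ} showed that the bivariate residual laws do not
determine waiting performance. For the choice of a priority order, no fixed
order of marginal information is enough, even up to a constant factor in
the exponent.

\begin{proposition}[Matched $d$-variate laws]\label{prop:matched}
Fix $d\ge2$. There are constants $a_d,K_d>0$ and, for all large $n$, two
systems with $c=2n$, unit marginal rates, the same arrival rate, and the same
$d$-variate residual-service laws, with the following properties. Each system
has a priority order with $\Lambda\ge a_d\sqrt n$. Every priority order has
$\Lambda\le K_dn^{1/4}$ in at least one of the two systems.
\end{proposition}

\begin{proof}
Put $w_j=2^{1-d}\binom dj$ and $p_j=j/d$ for $0\le j\le d$. On a group of $n$
servers, component $0$ consists of singleton shocks of rate $w_0$. Component
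$j\ge1$ consists of events of rate $w_j/p_j$, each of which includes the
servers of the group independently with probability $p_j$. An \emph{even}
group has the components with even $j$, and an \emph{odd} group has those
with odd $j$. All marginal rates equal one.

Component $j$ hits a specified set of $l$ servers at rate $w_jf_l(p_j)$,
where $f_l(p)=\sum_{h=0}^{l-1}(1-p)^h$. For $l\le d$, this polynomial has
degree less than $d$, so $\sum_j(-1)^jw_jf_l(p_j)=0$. Thus the two kinds of
group have the same hitting rates on sets of at most $d$ servers. By
inclusion--exclusion, these rates determine the $d$-variate Marshall--Olkin
laws.

Take two groups with independent shocks and $\lambda=w_0n$. In the first
system, group $1$ is even and group $2$ is odd. In the second system, their
roles are exchanged.

Let $G$ be the even group and $s=\varepsilon/\sqrt n$. Retaining only
components $0$ and $2$ gives
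\[
 \liminf_{n\to\infty}z(s)[C_G(s)-\lambda]\ge w_2/p_2-w_0\varepsilon^2>0
\]
for small $\varepsilon$. Putting $G$ first gives a score of at least
$\varepsilon\sqrt n$. Proposition~\ref{prop:score} proves the first
assertion.

Now fix any order. Let $y_k$ be the number of servers of the even group in
positions $k,\ldots,c$. The components with $j\ge1$ have total event rate at
most $2d$. Hence
\[
 z[\lambda-C_{[k-1]}(s)]\ge\frac{w_0z(nz+y_k)}{1+z}-2d.
\]
For large $n$, the right side is at least one at $z=D/(\sqrt n+y_k)$, where
$D$ depends only on $d$. Lemmas~\ref{lem:overflow} and~\ref{lem:transfer}
then give
\[
 \Lambda\le\sum_{k=1}^c\log\frac1{\gamma_k}
 \le\sum_{k=1}^c\frac D{\sqrt n+y_k}.
\]
One group occupies at least half of the last $h=\lceil n^{3/4}\rceil$
positions. In the system where that group is even, $y_k\ge h/2$ for
$k\le c-h$. The sum is then at most $D(h/\sqrt n+4n/h)=O(n^{1/4})$.
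\end{proof}

\subsection{Exact optimization}

\begin{proposition}[Hardness]\label{prop:hard}
Given a rational $\lambda$ and a list of the nonzero rational shock rates,
finding a priority order that minimizes $P$ is NP-hard. This holds even if
all marginal rates are equal.
\end{proposition}

\begin{proof}
We reduce from exact cover by $3$-sets~\cite{GJ}. Given $c\ge h$ triples
covering a set of $3h$ elements, create one server for each triple. For each
element, add a unit-rate shock acting on the triples that contain it. Then
$\nu_i=3$ for all $i$. Let $\lambda=1/(10hc)$.

For a given order, the total rate $\alpha_k$ of shocks meeting $[k]$ is the
number of elements covered by the first $k$ triples. An arrival before any
such shock is an overflow, so $\gamma_k\ge\lambda/(\lambda+\alpha_k)$.
The root equation gives $e^{-\theta_k}\le\lambda/\alpha_k$, so
\eqref{eq:overflow} gives $\gamma_k\le(1+\lambda)\lambda/\alpha_k$.
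Also $r\le\lambda/3$. By Lemma~\ref{lem:transfer},
\[
 (1+\lambda)^{-c}\le P\lambda^{-c}\prod_{k=1}^c\alpha_k
 \le(1+\lambda)^{c+1}.
\]
We have $\alpha_k\le\min(3k,3h)$, with equality for every $k$ if the first
$h$ triples form an exact cover. Otherwise $\alpha_h\le3h-1$, and the product
is at most $1-1/(3h)$ times this upper bound. Since
\[
 (1+\lambda)^{2c+1}\le e^{3/(10h)}<\bigl(1-1/(3h)\bigr)^{-1},
\]
every optimal order begins with an exact cover whenever one exists.
\end{proof}

\section{Conclusion}

For Marshall--Olkin servers of comparable speeds, a fixed priority order
achieves the optimal delay exponent up to a constant factor, at every stable
load and under arbitrary dependence. The relevant speed of a server is its
effective rate, which discounts completions shared with many other servers.
Ranking by marginal speed can reduce the exponent to the order of its
logarithm, and residual laws of bounded dimension do not suffice to choose a
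good order.

The best constant in Theorem~\ref{thm:main} remains open. Other questions
are whether the factor can tend to one for natural classes of shock
structures, and what can be guaranteed against nonpreemptive policies when
the marginal rates are not comparable.

\end{document}
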